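# WMNR: Watermarked Drafter-Invariant Speculative Decoding Beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that watermarks its output and keeps retraining its draft model needs a decoder whose text does not depend on the draft. Existing decoders of this kind, including the WMGLS decoder of WOSpec, fix one token at a time. We show that this limits them, in the worst case, to $O(\log(2K)/\sqrt\eta)$ tokens per target pass, where $K$ is the number of draft sequences and $\eta$ bounds the per-token squared Hellinger distance between draft and target. We then construct *watermarked nested races* (WMNR), a drafter-invariant decoder that, for any $\gamma>0$, commits $\Omega(\eta^{-1+\gamma})$ tokens per pass with $\mathrm{poly}(1/\eta)$ draft sequences, whatever the vocabulary size. At such a budget no lossless decoder, watermarked or not, can guarantee more than $O(\eta^{-1}\log(1/\eta))$. The text is distortion-free, is read by the unchanged Gumbel-max detector, and keeps a $1-\eta^{\gamma/2}$ fraction of the Gumbel-max watermark strength. The speed guarantee holds for every key, so it also covers drafts trained on watermarked output. The constants are very large, and the result is theoretical.

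## 1 Introduction

Two mechanisms now act on the sampling step of a language model. A distortion-free watermark ties the sampled tokens to a secret key (Aaronson & Kirchner, 2023). Speculative decoding guesses the tokens with a cheap draft model and checks many guesses in one pass of the target (Leviathan et al., 2023). When the draft is trained online, the watermark can drift with it, unless the decoder is *drafter invariant*: its text must be fixed by the target and the random numbers (Daliri et al., 2025).

The main result of the WOSpec paper (Anonymous, 2026, Proposition 2) provides such a decoder, WMGLS. It commits the Gumbel-max watermarked text for every draft, and it accepts as many tokens as Gumbel-max list sampling (GLS; Rowan et al., 2025) when the draft is independent of the key. The result does not say how far this speed is from the best possible. It also gives no speed guarantee once the draft has been trained on watermarked text.

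The gap in speed turns out to be large. If draft and target are at squared Hellinger distance $\eta$ per token, their laws on whole sequences stay close for about $1/\eta$ tokens. A token-by-token coupling can fail after about $1/\sqrt\eta$ tokens. Running one Gumbel-max race over all sequences of length $T$ avoids this loss, but it evaluates the target on exponentially many sequences. We ask: *can a watermarked, drafter-invariant decoder approach $1/\eta$ tokens per pass with polynomially many drafts?*

It can. Every race has a *margin*, which measures how close its winner came to losing and is independent of who won. We generate several short continuations and hold a second race among them, favouring those with large margins. This leaves the law of the text unchanged and makes the result less sensitive to the model. The second race has its own margin, so the step can be repeated. Each repetition multiplies the length by $m$, the sensitivity bound by only $\sqrt{24m}$, and the work by a constant depending on $m$.

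Our contributions are as follows.

- **A barrier for existing methods.** Every token-by-token decoder, and hence every decoder that commits exactly the Gumbel-max text, is limited to $(\log_2K+3)/\sqrt\eta$ tokens per pass in the worst case (Section 4.1).
- **A stable exact sampler.** Nested races sample $T$ tokens exactly with $\mathrm{poly}(T)$ model evaluations. Two models sharing the random numbers disagree with probability $O(T^{\gamma}\sqrt{T\eta})$ (Section 4.3).
- **A faster watermarked decoder.** WMNR attains the optimal exponent of $\eta$ up to any $\gamma>0$, for every key and for drafts that depend on the key. At smaller budgets its guarantee grows as a power of $K$ (Sections 4.4 and 5).

## 2 Related Work

**Watermarking language models.** We use the detector of Aaronson & Kirchner (2023). Applying their rule to the empirical distribution of several samples, as in Section 4.2, is the single-token case of the watermark of Bahri & Wieting (2024). The tournament of Dathathri et al. (2024) also selects among independent samples.

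**Watermarking with speculative decoding.** Hu & Huang (2024) and He et al. (2026) study the conflict between strength and acceptance for one draft. PFR and MPFR (Liu et al., 2026) and WMGLS couple the drafts to the watermark's random numbers. Sander et al. (2026) watermark the block verification of Sun et al. (2025), but the resulting text depends on the draft.

**Multi-draft decoding and drafter invariance.** The Gumbel coupling of Daliri et al. (2025) was extended to lists by Rowan et al. (2025) and to trees by Kobus & Gündüz (2025). The most recent methods shape the tree using the realized noise (Zeng & Zanette, 2026; Dumoulin et al., 2026; Yi et al., 2027). All of these choose the text token by token, so Proposition 1(i) applies to them. Pan (2026) proves first-order limits on token-by-token and on general lossless verification as the budget grows. Proposition 1(ii) is a finite-budget variant of the latter limit, included only as a benchmark.

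**Correlated sampling.** The square-root gain from sampling many coordinates jointly goes back to Raz (2008) and Barak et al. (2008). Kindler et al. (2008) and Alon & Klartag (2009) obtain stable rounding from product weights that vanish at cell boundaries, using exponentially many candidates. One level of our construction adapts their idea. Naor & Regev (2023) use a different recursion to build lattice tiles of small surface area. To our knowledge, nesting through an independent margin, which gives polynomial cost and exact sampling of autoregressive models, is new.

## 3 Problem Formulation

**Models.** The target and the draft assign distributions $p_h$ and $q_h$ on a finite vocabulary $\mathcal W$ to each history $h$. A response has $N$ tokens, and $h_i$ is the history before its $i$th token $Y_i$. After an end-of-sequence token, and beyond position $N$, both models emit padding. The draft is *$\eta$-accurate* if
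$$H^2(p_h,q_h):=\sum_v\Big(\sqrt{p_h(v)}-\sqrt{q_h(v)}\Big)^2\le\eta\qquad\text{for every }h .$$
A per-token KL divergence of at most $\eta$ implies this.

**Passes.** A pass takes at most $K$ continuations of the committed history, each of at most $L$ tokens, and returns the target distribution at all their prefixes. The decoder sees the target only through passes, remembers their results, and evaluates the draft freely. After a pass it commits zero or more tokens, each at a history that has been evaluated. Unlike in WOSpec, a pass may commit nothing; our impossibility results allow this too. If the response takes $V$ passes, the *speed* is $N/\mathbb EV$. A decoder is *lossless* if its response, averaged over all random numbers including the key, has the law of the target.

**Gumbel-max watermark.** The key $\kappa$ gives a number $U^\kappa_{c,v}$ for each context $c$ (the last few tokens) and token $v$. As usual, these are idealized as independent uniforms. At a context not seen earlier in the response, the watermark selects
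$$Y=\arg\min_v\frac{-\log U^\kappa_{c,v}}{p(v)}.\tag{1}$$
Repeated contexts are sampled without the key and are not scored. We call the resulting text $W_\kappa(p)$. The detector averages the scores $U^\kappa_{c,Y}$, and the *strength* at a position is $\mathbb EU^\kappa_{c,Y}-\frac12$. Under (1), $Y\sim p$ and the strength is (Anonymous, 2026, Proposition 4)
$$\Delta(p)=\sum_v\frac{p(v)(1-p(v))}{2(1+p(v))}.$$
The key is reused across requests. The decoder also has *auxiliary* random numbers, which are fresh for each request and which the detector never needs. The draft may depend on the key, but not on the auxiliary numbers of the current request.

**Problem.** *(Q1)* What speed can be guaranteed while committing exactly $W_\kappa(p)$? *(Q2)* Can a drafter-invariant decoder do better with the same detector and nearly the same strength, even when the draft depends on the key?

## 4 Watermarked Nested Races

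### 4.1 Drafter Invariance and Tokenwise Methods

**Definition 1** (Drafter invariance; Daliri et al., 2025). *A decoder is drafter invariant if, for every realization of its random numbers, its response is the same for all drafts.*

**Definition 2** (Tokenwise decoder). *A decoder is tokenwise if, for fixed random numbers and draft, whether its response begins with $y_{1:i}$ does not depend on the target at histories that properly extend $y_{<i}$.*

Every decoder that commits $W_\kappa(p)$ is tokenwise, however it builds its drafts. So is standard speculative sampling.

**Proposition 1** (Speed limits). *Let $|\mathcal W|$ be even and $0<\eta\le1$. For every lossless decoder and every $N$, there are a target and an $\eta$-accurate draft on which:*

*(i) if the decoder is tokenwise, its speed is at most $(\log_2K+3)/\sqrt\eta$;*

*(ii) in any case, its speed is at most $2\log\big(3K(L+1)^2\big)/\eta$.*

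The proof is in Appendix B. By part (i), a decoder that passes the square-root barrier must give up the exact text $W_\kappa(p)$.

### 4.2 The Empirical Gumbel-Max Watermark

Fix an integer $r\ge2$. At a history $h$ with a new context, draw $r$ independent tokens from $p_h$ and apply (1) to their empirical distribution. Let $p^\kappa_h$ be the law of the result for the fixed key $\kappa$. At a repeated context put $p^\kappa_h=p_h$. Define $q^\kappa$ in the same way. Given the winner's count, the losing tokens' counts only have to satisfy individual upper bounds, so dynamic programming computes $p^\kappa_h$ in time polynomial in $r$ and $|\mathcal W|$.

**Lemma 1** (Keyed models). *For every key, if $q$ is $\eta$-accurate for $p$, then $q^\kappa$ is $r\eta$-accurate for $p^\kappa$. Averaged over the key, a response sampled from $p^\kappa$ has the law of $p$. Given a history $h$ with a new context, its strength lies between $\frac{r-1}{r+1}\Delta(p_h)$ and $\Delta(p_h)$.*

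It remains to sample a given model exactly, in a way that an accurate draft can predict.

### 4.3 Nested Races

A *race* has weights $w_a\ge0$ on a finite index set and independent $\mathrm{Exp}(1)$ variables $E_a,E'_a$. Index $a$ has two arrival times, $E_a/w_a$ and $(E_a+E'_a)/w_a$. Let $\tau_1\le\tau_2$ be the two earliest times overall, and let $Z,Z'$ be their indices, which may coincide. The *winner* is $Z$ and the *margin* is
$$G=1-\tau_1/\tau_2 .$$
Ties are broken in a fixed order. If all weights vanish, the first index wins and $G=0$. Rescaling the weights changes neither winner nor margin.

**Lemma 2** (Margins carry no information about winners). *If the weights are not all zero, then $Z,Z',G$ are independent, $Z$ and $Z'$ have law proportional to $w$, and $G$ is uniform on $[0,1]$.*

**Construction.** Fix integers $m\ge32$ and $B\ge1$, and let $M=4^m$. A *unit* of level $j$ is run on a model from a starting history, and returns $Bm^j$ tokens and a margin. Every race in it has its own auxiliary exponentials, which depend on neither the model nor the history.

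- A level-0 unit generates $B$ tokens in sequence, each as the winner of a race weighted by the model's next-token probabilities. If the races have margins $G_1,\dots,G_B$, the unit's margin is
$$1-\big(1-\min\nolimits_iG_i\big)^B.\tag{2}$$
- A level-$(j+1)$ unit has $M$ *candidates*, all started from the same history. A candidate consists of $m$ level-$j$ units, its *parts*, each continuing the text of the previous ones. If the parts have margins $G_1,\dots,G_m$, the candidate has weight
$$w=\prod\nolimits_{b=1}^mG_b^2.\tag{3}$$
The unit holds a race with these $M$ weights. It returns the winner's text and the margin of that race.

**Proposition 2** (Stable exact sampling). *For a level-$j$ unit and any starting history:*

*(i) Run on a model $p$, its text has the law of $p$, and its margin is uniform and independent of the text.*

*(ii) If $q$ is $\eta$-accurate for $p$, its texts under $p$ and under $q$ differ with probability at most*
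$$\sigma_j:=4B\sqrt{\eta\,(24m)^j}.$$

With $B=1$ and $T=m^k$, a level-$k$ unit makes $(m4^m)^k\le T^m$ model evaluations, and $\sigma_k=4\,T^{\log24/(2\log m)}\sqrt{T\eta}$.

### 4.4 The Decoder

WMNR concatenates the texts of fresh level-$k$ units run on $p^\kappa$. It uses the draft only to start work early. In Algorithm 1, all active level-0 instances advance together, and the sequences they submit in one round form one pass.

> **Algorithm 1: WMNR decoding**
>
> Until $N$ tokens are committed, call VERIFY on a fresh level-$k$ unit at the committed history, and commit the returned text.
>
> **VERIFY$(u,h)$ at level 0.** Repeat until all $B$ tokens are known:
> 1. Draft the remaining tokens with the races of $u$ under $q^\kappa$, and submit the sequence.
> 2. Rerun these races under $p^\kappa$. Keep the winners up to and including the first that differs from the draft.
>
> Return the tokens and the margin (2) under $p^\kappa$.
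>
> **VERIFY$(u,h)$ at higher levels.** For all candidates in parallel, repeat until all $m$ parts have been read:
> 1. Predict the unread parts by running them under $q^\kappa$, starting from $h$ followed by the texts already read.
> 2. Start VERIFY on all unread parts at once, each at its predicted history.
> 3. Read their results in order, waiting when necessary. Stop after the first text that differs from its prediction, and cancel the later instances.
>
> Hold the race with weights (3). Return the winner's text and the margin.

**Theorem 1** (Watermarked nested races). *Fix integers $m\ge32$, $k\ge0$, $B\ge1$ and $r\ge2$, and let $T=Bm^k$. Each pass of Algorithm 1 uses at most $(m4^m)^k$ sequences of length at most $T$, and the following hold.*

*(i) (Speed.) For every key, every target and every $\eta$-accurate draft, which may depend on the key,*
$$\mathbb EV\le C_m\Big\lceil\frac NT\Big\rceil\big(4^k+96^k\,r\eta BT\big),\qquad C_m=16(3m+2)m^{6m+2}.\tag{4}$$
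*The expectation is over the auxiliary numbers only.*

*(ii) (Watermarked text.) WMNR is drafter invariant and lossless. Given a history $h$ with a new context, its strength under the Gumbel-max detector is at least $\frac{r-1}{r+1}\Delta(p_h)$.*

*Proof sketch.* Full proofs are in Appendix A. Deform the target continuously into the draft. *(a)* A candidate's text can jump only when its weight is zero, and then it is not winning. Hence every margin moves continuously, and a unit's text changes only when its margin reaches zero. *(b)* The velocities of successive margins are centred, so their squares add. One level therefore multiplies the mean square velocity by at most $24m$, which gives Proposition 2(ii). *(c)* When parts are rarely mispredicted, they are verified side by side, and one level multiplies a suitable norm of the number of passes by at most four.

**Implication for online learning.** A draft trained on earlier responses depends on the key, but not on the auxiliary numbers of the current request. Both parts of Theorem 1 therefore hold along the whole stream, for any update rule, with $\eta$ the accuracy of the current draft. WMGLS has no such guarantee. If $p_h$ is uniform, a key-dependent draft that deletes the winner of (1) is $(2/|\mathcal W|)$-accurate, yet WMGLS accepts none of its proposals at new contexts.

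## 5 Rates and Comparison

**Corollary 1** (Rates). *Let $0<\eta\le1$ and $N\ge1/\eta$. With lookahead $L\le1/\eta$ and suitable parameters, WMNR achieves the following for every key and every $\eta$-accurate draft.*

*(i) For every $\gamma\in(0,1)$: speed at least $c_\gamma\eta^{-1+\gamma}$ and strength at least $(1-\eta^{\gamma/2})\Delta$, using $K\le\eta^{-A_\gamma}$ sequences. Here $c_\gamma,A_\gamma>0$ depend only on $\gamma$.*

*(ii) For all integers $r\ge2$ and $1\le K\le1/(r\eta)$: speed at least $c\,K^{1/3100}/\sqrt{r\eta}$ and strength at least $\frac{r-1}{r+1}\Delta$, using at most $K$ sequences. Here $c>0$ is an absolute constant.*

Table 1 compares the worst-case speeds. At polynomial budgets, requiring both drafter invariance and a nearly full-strength watermark does not lower the supremum of the achievable exponents of $1/\eta$.

**Table 1: Worst-case speed** for $K,L=\mathrm{poly}(1/\eta)$ and $\eta\to0$.

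| Decoder | Drafter invariant | Strength | Speed |
|---|---|---|---|
| WMGLS, or any decoder committing $W_\kappa(p)$ | yes | $\Delta$ | $O(\eta^{-1/2}\log\frac1\eta)$ |
| Any lossless tokenwise decoder | not required | any | $O(\eta^{-1/2}\log\frac1\eta)$ |
| **WMNR** | yes | $(1-o(1))\Delta$ | $\Omega(\eta^{-1+\gamma})$ |
| Any lossless decoder | not required | any | $O(\eta^{-1}\log\frac1\eta)$ |

**Limitations.** The constants and the degree $A_\gamma$ are far too large for deployment, and we claim no gain at the values of $K$ used in practice. We count target passes only; the draft work per pass is polynomial but large. Accuracy is assumed at every history, not just on average. The text depends on the auxiliary numbers and on $(m,k,B,r)$, so these parameters must stay fixed as the draft changes, whereas the text of WMGLS is also unaffected by $K$ and $L$.

## 6 Conclusion

The square-root loss of existing drafter-invariant decoders comes from fixing tokens one at a time. Nested races remove nearly all of it at polynomial cost, keep the Gumbel-max detector, and retain their guarantee when the draft is trained on watermarked text. We leave open the smallest number of draft sequences that suffices for this speed.

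## A Proofs

We first treat the watermark and exactness (A.1 and A.2), then stability (A.3 and A.4), and finally the number of passes (A.5 and A.6).

### A.1 Proof of Lemma 1

*Accuracy.* At a repeated context there is nothing to prove. At a new context and for a fixed key, $p^\kappa_h$ and $q^\kappa_h$ are the images of $p_h^{\otimes r}$ and $q_h^{\otimes r}$ under the same map. By data processing and multiplicativity of $1-H^2/2$,
$$H^2(p^\kappa_h,q^\kappa_h)\le2-2\big(1-\tfrac12H^2(p_h,q_h)\big)^r\le r\eta .$$

*Law.* Given the empirical distribution $\hat p$, rule (1) with a random key returns a sample of $\hat p$. Hence $\mathbb E_\kappa p^\kappa_h=\mathbb E\hat p=p_h$. For a fixed response $y$, the key-dependent factors of $\prod_ip^\kappa_{h_i}(y_i)$ use distinct contexts and are independent. The product therefore has mean $\prod_ip_{h_i}(y_i)$.

*Strength.* The probability of reaching $h$ does not involve the key numbers of its new context, so these remain independent uniforms given $h$. The strength is thus $\mathbb E\Delta(\hat p)$. It is at most $\Delta(p_h)$ because $\Delta(p)=\sum_v\frac{p(v)}{1+p(v)}-\frac12$ is concave.

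For the lower bound, fix a token with probability $x$ and empirical frequency $\hat x$, and let $X\sim\mathrm{Bin}(r-2,x)$. The identity $n(r-n)\binom rn=r(r-1)\binom{r-2}{n-1}$ and Jensen's inequality give
$$\mathbb E\frac{\hat x(1-\hat x)}{1+\hat x}
=\frac{r-1}{r}\,\mathbb E\frac{x(1-x)}{1+(1+X)/r}
\ge\frac{r-1}{r}\cdot\frac{x(1-x)}{1+x+1/r}
\ge\frac{r-1}{r+1}\cdot\frac{x(1-x)}{1+x}.$$
Summing over tokens finishes the proof. ∎

### A.2 Proof of Lemma 2 and Proposition 2(i)

The arrival times of index $a$ are the first two points of a Poisson process of rate $w_a$. Hence $\tau_1,\tau_2$ are the first two points of the superposition of these processes. The superposition is a Poisson process whose labels are i.i.d. with law proportional to $w$ and are independent of its times. Given $\tau_2$, the time $\tau_1$ is uniform on $[0,\tau_2]$. This proves Lemma 2.

Now consider any sequence of stages in which, given the past, each stage returns a continuation with the law of $p$ and an independent uniform margin. The joint law factorizes: the whole text has the law of $p$, and the margins are i.i.d. uniform and independent of it.

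At level 0 this applies to the $B$ token races, and (2) turns the minimum of $B$ uniforms into a uniform variable. At level $j+1$ it applies, by induction, to the parts of each candidate. The $M$ candidate texts are therefore independent of the weights and of the final race, so the winner's text has the law of $p$. The weights are almost surely positive. By Lemma 2, the final margin is uniform and independent of the candidates and the winner. ∎

### A.3 Margins Move Continuously

For $t\in[0,1]$, run the unit, with the same exponentials, on the model whose next-token probabilities are proportional to
$$\omega_{h,v}(t)=\Big((1-t)\sqrt{p_h(v)}+t\sqrt{q_h(v)}\Big)^2.\tag{5}$$
This model is $p$ at $t=0$ and $q$ at $t=1$. Note that $\sum_v\omega_{h,v}(t)\ge(1-t)^2+t^2\ge\frac12$. Proposition 2(i) applies at each fixed $t$. Write $G(t)$ for the unit's margin.

**Lemma 3.** *Almost surely, for every starting history, $G$ is continuous and piecewise continuously differentiable on $[0,1]$, and the unit's text is constant near every $t$ with $G(t)>0$.*

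*Proof.* There are countably many histories, so it suffices to fix one.

*Step 1: piecewise rationality.* For fixed exponentials, a run makes finitely many arithmetic operations and comparisons, starting from the polynomials (5). Hence $[0,1]$ splits into finitely many points and intervals, on each of which every margin and weight is a rational function of $t$. A continuous function of this kind is piecewise continuously differentiable. Moreover, each candidate weight is almost surely positive at all rational $t$, so it has finitely many zeros.

*Step 2: one race.* Suppose the weights of a race are continuous and never all zero. The ratio $\tau_1/\tau_2$ is the second largest of the numbers $w_a/E_a$ and $w_a/(E_a+E'_a)$ divided by the largest, so the margin is continuous. Where the margin is positive, the largest number is attained once, so the winner is locally constant. The winner always has positive weight. In particular, the continuity and constancy claims hold for a token race at a fixed history.

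*Step 3: a sequence of stages.* Suppose these claims hold for each stage of a sequence, from every history. Let $\varphi(t)$ be the function (2) or (3) of the stages' margins, and fix $t_0$.

If all margins are positive at $t_0$, then stage by stage the starting histories and texts are constant near $t_0$. So $\varphi$ is continuous at $t_0$ and the whole text is locally constant.

Otherwise, let $b$ be the first stage with $G_b(t_0)=0$. Its starting history is constant near $t_0$, so $G_b(t)\to0$ as $t\to t_0$. In both (2) and (3) we have $0\le\varphi\le BG_b$. Hence $\varphi(t)\to0=\varphi(t_0)$, whatever the later stages do.

This proves the lemma at level 0.

*Step 4: induction.* At level $j+1$, Step 3 shows that each candidate's weight is continuous, and that its text is locally constant where its weight is positive. The first candidate's weight has finitely many zeros. The second candidate's weight is independent of it and is almost surely positive at any fixed $t$. So the two almost surely have no common zero, and Step 2 applies to the final race. Where its margin is positive, the winner is locally constant and has positive weight, so its text is locally constant too. ∎

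### A.4 Proof of Proposition 2(ii)

We first show that the total weight of the candidates is rarely small.

**Lemma 4.** *Let $\Sigma$ be the sum of $M-1$ independent copies of (3), with i.i.d. uniform margins. Then $\mathbb E[1/\Sigma]\le3/x$, where $x=M3^{-m}=(4/3)^m$.*

*Proof.* Each summand lies in $[0,1]$ and has mean $3^{-m}$, so $\mathbb E\Sigma\ge0.8x$. The Chernoff bound $\Pr[\Sigma\le\frac12\mathbb E\Sigma]\le e^{-\mathbb E\Sigma/8}$ gives $\Pr[\Sigma\le0.4x]\le e^{-x/10}$. Also, $\Sigma$ is at least the geometric mean of eight summands, so $\mathbb E\Sigma^{-2}\le(\mathbb Ew^{-1/4})^8=2^{8m}$. By Cauchy–Schwarz,
$$\mathbb E[1/\Sigma]\le2.5/x+16^me^{-x/20}.$$
For $m\ge32$ we have $x\ge80m$, so the last term is at most $(16e^{-4})^m\le0.5/x$. ∎

A dot denotes the derivative in $t$.

**Lemma 5.** *Fix $t\in(0,1)$ and a starting history. The margin of a level-$j$ unit almost surely satisfies $\dot G=(1-G)\,\Xi$ at $t$, where $\Xi$ is independent of $G$, $\mathbb E\Xi=0$ and $\mathbb E\Xi^2\le\sigma_j^2$.*

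*Proof.* At the fixed $t$, almost surely all executed races have positive margins and no ties between finite arrival times. Taking the races in order of execution, their histories and first two arrivals are constant near $t$, and their weights are differentiable. Tokens of zero weight at $t$ have zero weight throughout and can be ignored.

In any race put $\xi_a=\dot w_a/w_a$. Differentiating $\log(\tau_1/\tau_2)$ gives
$$\dot G=(1-G)(\xi_Z-\xi_{Z'}).$$
Given the weights and their derivatives, Lemma 2 shows that $G$ is uniform and independent of $\xi_Z-\xi_{Z'}$. This difference is symmetric, and its conditional second moment is at most
$$2\,\frac{\sum_aw_a\xi_a^2}{\sum_aw_a}.\tag{6}$$

*Level 0.* For the weights (5), the numerator in (6) is $4H^2(p_h,q_h)$ and the denominator is at least $\frac12$. So (6) is at most $16\eta$.

Let $\Xi_i$ be the difference $\xi_Z-\xi_{Z'}$ in the $i$th token race, and let $i^*$ be the race with the smallest margin. Differentiating (2) gives $\dot G=(1-G)B\,\Xi_{i^*}$. By the factorization used in A.2, the token margins are independent of all the pairs $(Z,Z')$, and hence of all the $\Xi_i$. The position of the minimum of i.i.d. uniforms is independent of its value. Thus $\Xi=B\,\Xi_{i^*}$ is centred and independent of $G$, and $\mathbb E\Xi^2\le16B^2\eta=\sigma_0^2$.

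*Level $j+1$.* For one candidate, (3) gives
$$w\xi^2=4\Big(\sum_{b=1}^m\dot G_b\prod_{b'\ne b}G_{b'}\Big)^2 .$$
Given the earlier parts, $G_b$ is uniform, and the induction hypothesis gives $\mathbb E[G_b\dot G_b]=0$ and $\mathbb E\dot G_b^2\le\sigma_j^2/3$.

Expand the square and integrate the parts from last to first. A cross term contains the factor $G_b\dot G_b$ for its later index $b$, so it vanishes. Each of the $m$ diagonal terms is at most $\sigma_j^23^{-m}$. Hence
$$\mathbb E[w\xi^2]\le4m\sigma_j^23^{-m}.$$

For the final race, bound the $a$th term of (6) by removing $w_a$ from the denominator. The candidates are independent, so Lemma 4 gives
$$\mathbb E\Xi^2\le2M\cdot4m\sigma_j^23^{-m}\cdot\frac{3}{M3^{-m}}=24m\sigma_j^2=\sigma_{j+1}^2 .$$
Here $\Xi=\xi_Z-\xi_{Z'}$ is symmetric and square integrable, hence centred. It is independent of $G$ because the conditional law of $G$ is always uniform. ∎

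We now bound the probability that $G$ has a zero, as in the Kac–Rice formula. If $G$ has no zero, Lemma 3 shows that the text is constant on $[0,1]$. Let $0<\delta<1$. If $G(0)>\delta$ and $G$ has a zero, then $\int_0^1|\dot G|\,\mathbf 1\{G\le\delta\}\,dt\ge\delta$. By Markov's inequality, Lemma 5 and the uniformity of $G(t)$,
$$\Pr[\text{the texts differ}]\le\delta+\frac1\delta\int_0^1\mathbb E\big[|\dot G|\,\mathbf 1\{G\le\delta\}\big]\,dt\le\delta+\sigma_j .$$
Letting $\delta\to0$ proves Proposition 2(ii). ∎

### A.5 Proof of Theorem 1

*Budget.* A level-$k$ unit contains $(mM)^k$ level-0 units. Each has at most one active instance at a time, which submits one continuation of at most $T$ tokens per round.

*Part (ii).* We claim that VERIFY$(u,h)$ returns the text and margin of $u$ run on $p^\kappa$ from $h$. At level 0, every kept token is the winner under $p^\kappa$ at the history formed by the tokens kept before it. At higher levels, a result is read only if all earlier predictions of that iteration were correct. Its instance was therefore started at the part's *true history*, the one it has in the run on $p^\kappa$. The claim follows by induction. Every loop iteration settles at least one token or part, so the algorithm terminates.

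The response is thus a function of the target, the key and the auxiliary numbers. By Proposition 2(i), its law given the key is that of $p^\kappa$. Lemma 1 gives losslessness and the strength.

*Part (i).* Fix the key and the draft. By Lemma 1, Proposition 2 applies to $p^\kappa$ and $q^\kappa$, now with
$$\sigma_j^2=16\,r\eta B^2(24m)^j .$$
Put $\nu=3m$ and $s=m^{-\nu-1}$, and note that $2mM\le2^\nu$. Let $c_j$ be the supremum, over starting histories, of the $L^\nu$ norm of the number of rounds that VERIFY takes at level $j$.

*Step 1: level 0.* The number of rounds is at most one plus the number of positions at which the two models have different winners at the true history. Given the earlier races, each such event has probability at most $4\sqrt{r\eta}$, by Proposition 2(ii) with $B=1$ and $j=0$. So the count is stochastically dominated by a binomial variable $X$ of mean $\lambda\le\sigma_0$.

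Size-biasing gives $\mathbb EX^n\le\lambda\,\mathbb E(1+X)^{n-1}$ for integers $n\ge1$. By induction, $\|X\|_n\le\lambda+n$. Hence $c_0\le1+\nu+\sigma_0$.

*Step 2: one level.* Consider a candidate of a level-$(j+1)$ unit. Let $R_b$ be the number of rounds that part $b$ takes from its true history. Let $I_b$ indicate that its texts under $p^\kappa$ and $q^\kappa$ from that history differ. Given the earlier parts, $\mathbb ER_b^\nu\le c_j^\nu$ and $\mathbb EI_b\le\sigma_j$. For $b\ne b'$, conditioning on all parts before the later of the two gives
$$\mathbb E[R_b^\nu I_{b'}]\le c_j^\nu\sigma_j.$$

The candidate's loop has at most $\min\{m,\,1+\sum_bI_b\}$ iterations. Each lasts at most $\max_bR_b$ rounds, because it waits only for instances started at true histories. Let $R$ be the candidate's total number of rounds.

For any $b$, there are at most two iterations unless some $I_{b'}$ with $b'\ne b$ equals one. Therefore
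$$R^\nu\le\sum_bR_b^\nu\Big(2^\nu+m^\nu\sum_{b'\ne b}I_{b'}\Big),
\qquad
\mathbb ER^\nu\le mc_j^\nu\big(2^\nu+m^{\nu+1}\sigma_j\big).$$
We also always have $\mathbb ER^\nu\le m\cdot m^\nu c_j^\nu$. The unit finishes with its slowest candidate, and the $\nu$th power of a maximum is at most the sum of the $M$ individual powers. Since $2mM\le2^\nu$,
$$c_{j+1}\le4c_j\quad\text{if }\sigma_j\le s,\qquad c_{j+1}\le4m\,c_j\quad\text{always}.$$

*Step 3: all levels.* Let $J$ be the number of $j\in\{0,\dots,k-1\}$ with $\sigma_j>s$. Then $c_k\le4^km^Jc_0$. If $J\ge1$, then $\sigma_{k-J}>s$, so $\sigma_k^2\ge s^2m^J$. In all cases $m^J\le1+\sigma_k^2/s^2$.

If $\sigma_0\le1$, then $c_0\le\nu+2$. If $\sigma_0>1$, then $m^Jc_0\le(\nu+2)m^k\sigma_0^2\le(\nu+2)\sigma_k^2$. Either way,
$$c_k\le(\nu+2)\,4^k\big(1+\sigma_k^2/s^2\big)\le C_m\big(4^k+96^kr\eta BT\big).$$
The response uses $\lceil N/T\rceil$ fresh units, each taking at most $c_k$ passes in conditional expectation. This proves (4). ∎

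### A.6 Proof of Corollary 1

For $N\ge T$, (4) gives
$$\mathbb EV/N\le2C_m\big(4^k/T+96^kr\eta B\big).\tag{7}$$

*(i)* Take $m=\lceil96^{2/\gamma}\rceil$, $B=1$, $k=\lfloor\log_m(1/\eta)\rfloor$ and $r=\lceil2\eta^{-\gamma/2}\rceil$. Then
$$\frac1{m\eta}<T\le\frac1\eta,\qquad96^k\le\eta^{-\gamma/2},\qquad r\le3\eta^{-\gamma/2}.$$
So (7) is at most $2C_m(m+3)\eta^{1-\gamma}$. The number of sequences is $(m4^m)^k\le m^{mk}\le\eta^{-m}$, and $\frac{r-1}{r+1}\ge1-\frac2r\ge1-\eta^{\gamma/2}$.

*(ii)* Take $m=1536$, and let $k$ be the largest integer with $(m4^m)^k\le K$. Then $r\eta(24m)^k\le1$, so $B=\lfloor(r\eta(24m)^k)^{-1/2}\rfloor$ is at least one. Since $m/24=64$ and $64^k\le1/(r\eta)$,
$$\frac{8^k}{2\sqrt{r\eta}}\le T\le\frac{8^k}{\sqrt{r\eta}}\le\frac1\eta,
\qquad
96^kr\eta BT=4^kr\eta B^2(24m)^k\le4^k .$$
By (7), the speed is at least $2^k/(8C_m\sqrt{r\eta})$. Finally, $m4^m\le2^{3100}$ gives $2^{k+1}\ge K^{1/3100}$. ∎

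## B Proof of Proposition 1

Let $\varepsilon=\sqrt\eta$, and let $\chi:\mathcal W\to\{\pm1\}$ take each value on half of the vocabulary. No token ends the response. Take $q_h$ uniform and
$$p_h(v)=\frac{1+\varepsilon\theta_h\chi(v)}{|\mathcal W|},$$
with independent uniform signs $\theta_h$. The draft is $\eta$-accurate for all signs, because $(\sqrt{1+x}-1)^2\le x^2$ for $|x|\le1$. We bound $\mathbb EV$ from below on average over the signs; the signs that maximize $\mathbb EV$ then give the required target. Losslessness implies
$$\mathbb E[\theta_{h_i}\chi(Y_i)]=\varepsilon\qquad\text{for every }i.\tag{8}$$

The set of evaluated histories is always closed under taking prefixes. The positions of the response therefore split into at most $V$ intervals, called *runs*, according to the pass that first evaluates their history.

*Part (i).* Let $\mathcal F_i$ be generated by the decoder's random numbers, the history $h_i$, and the signs at all histories that do not have $h_i$ as a prefix. These σ-algebras increase with $i$. By Definition 2, the sign $\theta_{h_i}$ is uniform given $\mathcal F_i$, and $Y_i=f_i(\theta_{h_i})$ for an $\mathcal F_i$-measurable map $f_i$.

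Call position $i$ *pivotal* if $f_i(1)\ne f_i(-1)$. A non-pivotal position contributes zero to (8), so each position is pivotal with probability at least $\varepsilon$. At a pivotal position, any given token has conditional probability at most $\frac12$.

Before the pass that first evaluates $h_i$, no history with prefix $h_i$ has been evaluated. So the index of this pass, its $K$ sequences, and the event that a run starts at $i$ are all $\mathcal F_i$-measurable.

Suppose a run starts at $i$. All its tokens except the last follow one of the $K$ sequences. The response follows a given sequence through $n$ pivotal positions with conditional probability at most $2^{-n}$. The conditional expected number of pivotal positions in the run is therefore at most
$$1+\sum_{n\ge1}\min\{1,K2^{-n}\}\le\log_2K+3 .$$
Summing over the starts of runs gives $\varepsilon N\le(\log_2K+3)\,\mathbb EV$.

*Part (ii).* Give a token $y$ at history $h$ the value $\varepsilon\theta_h\chi(y)-\varepsilon^2/2$. By (8), the expected total value of the response is $N\eta/2$.

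Consider one pass, and condition on the random numbers and the results of earlier passes. The value of a possible run of this pass is determined by its first history, its last history, the sign $\chi$ of its last token, and the signs $\theta_h$ along it. There are at most $2K(L+1)^2$ choices of the first three.

The signs at newly evaluated histories are independent and uniform. Since $\cosh\varepsilon\le e^{\varepsilon^2/2}$, the total value $X$ of each possible run satisfies $\mathbb Ee^X\le1$. By Jensen's inequality, the maximum of zero and all these values has conditional expectation at most $\log\big(1+2K(L+1)^2\big)$.

Whether a pass takes place is determined before it. Summing over passes therefore gives $N\eta/2\le\log\big(3K(L+1)^2\big)\,\mathbb EV$. ∎
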